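\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\mean}{\bar{\mathbf{m}}}
\newcommand{\cov}{\bar{\mathcal{C}}}

\begin{document}

\title[Exact empirical intrinsic geometry]{Exact empirical intrinsic geometry -- recovering a slowly varying metric from local means and covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Empirical intrinsic geometry (EIG) estimates the metric of a latent manifold from the covariance matrices of the observed images of small geodesic balls. It needs balls of a common radius, and it is exact only as this radius tends to zero. We show that the local mean, which is used by locally linear embedding, removes both limitations. Let the observations have a known smooth positive density on a closed connected manifold of dimension at least two. Let the neighborhoods be small, of comparable sizes and of bounded eccentricity, and let the metric and the unknown radii vary slowly across each neighborhood. Within this class, the local means and covariances at one scale determine the metric and the radii exactly, up to the unit of length, with a two-sided Lipschitz estimate. On flat tori the covariances alone do not, even when the radius is constant and known. In the same class, a projected gradient iteration near the EIG estimate converges geometrically, and sample moments recover all geodesic distances consistently at a fixed scale.
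\end{abstract}

\maketitle

\section{Introduction}

Many manifold learning algorithms summarize the neighborhood of a data point by its first two moments. Their theory is usually asymptotic: the neighborhoods shrink, and a Taylor expansion identifies the limit. In this paper we ask what these moments determine when the neighborhoods do not shrink.

The question comes from empirical intrinsic geometry (EIG) \cite{SC,TC}. A latent Riemannian manifold is observed through an unknown diffeomorphism. Around each observed point we are given the image of a latent geodesic ball of radius $\epsilon$, and the inverse covariance matrix of this set serves as an estimate of the latent metric. Malik, Shen, Wu and Wu \cite{MSWW} analyzed the method on manifolds. They proved that, with the correct dimension, it gives local geodesic distances with relative error $O(\epsilon^2)$, and they named the choice of the neighborhoods as a main difficulty. Two limitations remain. At a fixed $\epsilon$, more data do not reduce the bias. If the latent radii differ from point to point, as they do for nearest neighbor sets, then EIG returns a conformal multiple of the metric, and its error is of order one.

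The same paper relates EIG to locally linear embedding (LLE) \cite{RS,WW}, whose kernel involves one more statistic, the local mean. Our main result is that this statistic completes the data of EIG. Suppose that the dimension is at least two, the law of the observations is known, the neighborhoods are small with bounded distortion, and the metric and the radii vary slowly across a neighborhood. Then the local means and covariances determine the metric and the unknown radii \emph{exactly}, up to one constant, and the correspondence is bi-Lipschitz from $L^2$ to $H^1$ (Theorem \ref{thm:main}). If the probabilities of the neighborhoods are also given, competing models need only bounded, rather than small, variation across a neighborhood (Theorem \ref{thm:rough}). In general the mean cannot be dropped (Proposition \ref{prop:cov}). In the setting of Theorem \ref{thm:main} we also obtain a convergent iteration and a finite sample bound with no bias term (Theorems \ref{thm:alg} and \ref{thm:sample}).

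To our knowledge, earlier guarantees for recovering a general metric from local moments concern infinitesimal neighborhoods. This is so for \cite{SC,MSWW}, for the whitening method of \cite{LOCA}, and for the drift and diffusion limits of local kernels \cite{THJ,BS}. The recent learning methods \cite{RMM,IGM} also target the infinitesimal covariance. The observation that the asymmetry of a neighborhood reveals the gradient of its radius appears, asymptotically, in work on nearest neighbor graphs \cite{vLA,HSJ}. Results at a fixed scale, such as theorems of Beckman--Quarles type \cite{BQ,MS} and distance recovery from random geometric graphs \cite{HJM}, use data attached to pairs of points. We use finitely many numbers per point.

Several ideas in the proofs are borrowed. Linearizing distances into a ray transform of tensors is the standard approach to boundary rigidity \cite{SU}. Bessel zeros are the classical obstruction to inverting averages over balls of one radius \cite{Za}. The central new step is an inequality for Bessel functions, valid in every dimension $d\ge2$, which shows that the mean and the covariance together miss no frequency (Lemma \ref{lem:bessel}).

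Section \ref{sec:moments} introduces the local moments. Section \ref{sec:exact} contains the recovery theorems, and Section \ref{sec:recon} treats reconstruction. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\subsection{Notations and Mathematical Setup}\label{sec:setup}

Let $N$ be a smooth, closed, connected $d$-dimensional submanifold of $\R^q$. We also allow periodic data, that is, a submanifold of a flat $q$-dimensional torus; then $z-y$ means the shortest representative. The induced metric is $g_N$. Tensor norms, the connection $\nabla$ and the volume $dV$ refer to $g_N$. The observation $Y$ has law $\mu$, with a smooth positive density on $N$. Both $N$ and $\mu$ are properties of the observations, and we regard them as given. We write $\BB_R$ for the ball of radius $R$ about $0$ in $\R^d$.

The observation map carries the latent metric to an unknown metric $g$ on $N$, with distance $d_g$. The neighborhood of $y\in N$ is
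\[
E(y)=\{z\in N: d_g(y,z)<r(y)\},
\]
where the radius $r:N\to(0,\infty)$ is also unknown. The model of \cite{MSWW} has $r\equiv\epsilon$.

Fix a number $\epsilon>0$, to be thought of as the observed size of the neighborhoods. The pairs $(g,r)$ and $(c^2g,cr)$ have the same neighborhoods, so we choose the latent unit of length so that
\begin{equation}\label{eq:param}
r=\epsilon e^{\sigma},\qquad g=e^{2\sigma}G,\qquad \int_N\sigma\,dV=0 .
\end{equation}
We call $G=\epsilon^2g/r^2$ the \emph{apparent metric} and $\m=(G,\sigma)$ a \emph{model}. Fix an integer $k\ge d+8$.

\begin{definition}\label{def:class}
For $\Lambda>1$ and $\eta>0$, the class $\M_\epsilon(\Lambda,\eta)$ consists of the models of regularity $W^{k,\infty}$ such that $\Lambda^{-1}g_N\le G\le\Lambda g_N$ and
\begin{equation}\label{eq:slow}
\epsilon^j|\nabla^jG|\le\eta,\qquad \epsilon^j|\nabla^j\sigma|\le\eta\qquad(1\le j\le k).
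\end{equation}
\end{definition}

This class is convex, and compact in $C^{k-1}$. By \emph{slow variation} we mean \eqref{eq:slow} with a small $\eta$. Every fixed smooth pair $(G,\sigma)$ belongs to the class for a suitable $\Lambda$, every $\eta$, and all small $\epsilon$. The class also contains metrics that oscillate at wavelength $\epsilon$ with an amplitude independent of $\epsilon$.

For a difference $(h,\varsigma)$ of two models and a vector-valued function $D$ on $N$, put
\[
\|(h,\varsigma)\|_0^2=\int_N\big(|h|^2+\epsilon^2|d\varsigma|^2\big)dV,\qquad
\|D\|_1^2=\int_N\big(|D|^2+\epsilon^2|\nabla D|^2\big)dV .
\]
The first is a norm because $\varsigma$ has mean zero.

\section{Local Moments and Some Facts}\label{sec:moments}

\begin{definition}
The \emph{normalized local mean} and the \emph{normalized local covariance matrix} of a model at $y\in N$ are
\[
\mean(y)=\frac1\epsilon\,\mathbb E[\,Y-y\mid Y\in E(y)],\qquad
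\cov(y)=\frac1{\epsilon^2}\,\mathbb E[(Y-y)(Y-y)^\top\mid Y\in E(y)].
\]
The \emph{data} of $\m$ is the function $\D(\m)=(\mean,\cov)$ on $N$.
\end{definition}

For a constant radius, $\cov$ is the matrix studied in \cite{MSWW}. We view $G_y^{-1}$ as the $q\times q$ matrix $TT^\top$, where $T:\R^d\to(T_yN,G_y)$ is any linear isometry. The following version of the leading order expansion in \cite{MSWW} is verified in Appendix \ref{app:charts}.

\begin{lemma}\label{lem:leading}
If $\eta$ and $\epsilon$ are small, every model in $\M_\epsilon(\Lambda,\eta)$ satisfies
\[
|\mean(y)|+\Big|\cov(y)-\frac{G_y^{-1}}{d+2}\Big|\le C\eta+C'\epsilon\qquad(y\in N).
\]
Here $C$ depends on $d,q,\Lambda$, and $C'$ depends also on $N,\mu$.
\end{lemma}

Thus EIG estimates the apparent metric $G$, and does so approximately. The factor $e^{2\sigma}$ that separates $G$ from the latent metric does not appear at this order.

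\section{Exact Recovery from Local Means and Covariances}\label{sec:exact}

\subsection{The limit of the covariance matrix, and the role of the mean}

One might hope to remove the error in Lemma \ref{lem:leading} by processing the covariance field more carefully. In general this is impossible, even for a known constant radius.

\begin{proposition}\label{prop:cov}
Let $d\ge2$, $N=\R^d/(2\pi\mathbb Z)^d$, and let $\mu$ be uniform. For all $\Lambda>1$, $\eta>0$ and all small $\epsilon$, there are two distinct models $(G_\pm,0)\in\M_\epsilon(\Lambda,\eta)$ with the same $\cov(y)$ and the same $\mu(E(y))$ at every $y$.
\end{proposition}

The two metrics are written down in Section \ref{sec:examples}. Their local means differ, and our main theorem says that this always happens.

\begin{theorem}\label{thm:main}
Assume the setup of Section \ref{sec:setup} with $d\ge2$, and let $\Lambda>1$. There are $\eta>0$ and $C\ge1$, depending only on $d,q,\Lambda$, and $\epsilon_0>0$, depending also on $N,\mu$, such that for every $\epsilon\le\epsilon_0$ and all $\m,\m'\in\M_\epsilon(\Lambda,\eta)$,
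\begin{equation}\label{eq:main}
C^{-1}\|\m-\m'\|_0\le\|\D(\m)-\D(\m')\|_1\le C\|\m-\m'\|_0 .
\end{equation}
In particular, two models in this class with the same local means and covariances have the same latent metric and the same radii.
\end{theorem}

The proof is given in Appendix \ref{app:main}. We make three comments.

First, \eqref{eq:main} has no remainder. The scale has to lie below a threshold, but it does not tend to zero. An expansion in powers of $\epsilon$ could not give such a statement, since the class contains oscillations of wavelength $\epsilon$ and shorter.

Second, the estimate is two-sided, so it identifies the degree of ill-posedness. Recovering the metric costs exactly one derivative of the data at scale $\epsilon$.

Third, the radii need not be calibrated. The theorem recovers $g$ itself, where EIG approximates only $\epsilon^2g/r^2$. At low frequency the mechanism is simple: in flat space, a small constant gradient of $\sigma$ moves $\mean$ by $-\epsilon\nabla\sigma/2$ and leaves $\cov$ unchanged, to first order. The difficulty lies at frequencies of order $1/\epsilon$ and above, where the effects of $G$ and $\sigma$ mix and oscillate.

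\subsection{Competitors that do not vary slowly}

Theorem \ref{thm:main} compares two slowly varying models. If the zeroth moment is also known, only one of them has to vary slowly.

\begin{theorem}\label{thm:rough}
Assume the setup of Section \ref{sec:setup} with $d\ge2$. For every $\Lambda>1$ there are $\eta_1,\epsilon_1>0$ with the following property. Let $\epsilon\le\epsilon_1$, $\m\in\M_\epsilon(\Lambda,\eta_1)$ and $\m'\in\M_\epsilon(\Lambda,\Lambda)$. If the two models have the same $\mu(E(y))$, $\mean(y)$ and $\cov(y)$ at every $y$, then $\m=\m'$.
\end{theorem}

The competitor $\m'$ may change by a large factor within one neighborhood. Nothing is assumed about its injectivity radius or the smoothness of its balls. The proof is in Appendix \ref{app:rough}.

\section{Reconstruction and Finite Samples}\label{sec:recon}

\subsection{An iteration that corrects EIG}

Let $L_\m$ be the derivative of $\D$ at $\m$. It is the explicit integral operator \eqref{eq:L} below. Let $L_\m^*$ be its adjoint for the norms $\|\cdot\|_0$ and $\|\cdot\|_1$.

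\begin{theorem}\label{thm:alg}
In the setting of Theorem \ref{thm:main}, the constants can be chosen, together with some $\delta>0$, so that the following holds. Let $\m=(G,\sigma)\in\M_\epsilon(\Lambda,\eta)$, let $\widehat G$ satisfy $\sup|\widehat G-G|\le\delta$, and let $\widehat\D\in H^1$. Let $\operatorname{Proj}$ be the $\|\cdot\|_0$-projection onto
\[
\mathcal K=\{(G',\sigma')\in\M_\epsilon(\Lambda,\eta):\sup|G'-\widehat G|\le\delta\}.
\]
For any $\m_0\in\mathcal K$, the iterates
$\m_{l+1}=\operatorname{Proj}\big(\m_l-C^{-2}L_{\m_l}^*(\D(\m_l)-\widehat\D)\big)$
satisfy
\[
\|\m_l-\m\|_0\le\Big(1-\frac1{2C^4}\Big)^l\|\m_0-\m\|_0+2C^3\|\widehat\D-\D(\m)\|_1 .
\]
\end{theorem}

This is a projected Landweber iteration; see \cite{HNS} for the general method. By Lemma \ref{lem:leading}, for small $\eta$ and $\epsilon_0$ one may take for $\widehat G$ the EIG estimate, namely the inverse of the tangential block of $(d+2)\cov$. With exact data the iteration then converges to the true model, at a rate independent of $\epsilon$.

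\subsection{Sample moments}

Let $y_1,\dots,y_n$ be independent samples of $Y$. For a model $\m'$ with neighborhoods $E'$, let $\widehat\D_i(\m')$ be the average of $(u,uu^\top)$ over the vectors $u=(y_j-y_i)/\epsilon$ with $j\ne i$ and $y_j\in E'(y_i)$. We observe these averages for the true model $\m$. Call $\m'$ \emph{consistent} if $\widehat\D_i(\m')=\widehat\D_i(\m)$ for all $i$. This condition involves $N$ but not $\mu$, and the true model satisfies it.

\begin{theorem}\label{thm:sample}
In the setting of Theorem \ref{thm:main}, let $\m\in\M_\epsilon(\Lambda,\eta)$ and put
\[
\zeta=\sqrt{\frac{\log n}{n\epsilon^d}},\qquad \alpha=\frac{2k-8}{2k+d-6}.
\]
There are $c_1,C_1>0$, depending only on $N,\mu,\Lambda,k$, such that if $n\ge2$ and $\zeta\le c_1$, then with probability at least $1-n^{-2}$ every consistent $\m'\in\M_\epsilon(\Lambda,\eta)$ satisfies
\[
\sup_N\big(|G'-G|+\epsilon|d\sigma'-d\sigma|\big)\le C_1\zeta^\alpha,\qquad
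\sup_{y\ne z}\Big|\log\frac{d_{g'}(y,z)}{d_g(y,z)}\Big|\le \frac{C_1\zeta^\alpha}{\epsilon}.
\]
\end{theorem}

At a fixed $\epsilon$, all geodesic distances, local and global, are therefore estimated at the rate $(\log n/n)^{\alpha/2}$. The exponent tends to $1/2$ as the smoothness grows. We do not claim that it is optimal. Theorems \ref{thm:alg} and \ref{thm:sample} are proved in Appendix \ref{app:recon}.

\section{Examples}\label{sec:examples}

The following examples show that Theorem \ref{thm:main} needs both moments and needs $d\ge2$. In each of them $N=\R^d/(2\pi\mathbb Z)^d$, $\mu$ is uniform and $r\equiv\epsilon$.

\begin{proof}[Proof of Proposition \ref{prop:cov}]
Let $z_1$ be the first positive zero of the Bessel function $J_{d/2+1}$. Put $l=\lceil z_1/\epsilon\rceil$, $\lambda=l\epsilon/z_1=1+O(\epsilon)$ and $u(s)=a\sin ls$. Define
\[
G_\pm=\lambda^2dy_1^2+\big(dy_2\mp u'(y_1)\,dy_1\big)^2+dy_3^2+\dots+dy_d^2 .
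\]
For small $\epsilon$ and then small $a\neq0$, both models are in the class. The metrics are Euclidean in the coordinates $(\lambda y_1,y_2\mp u(y_1),y_3,\dots)$. Hence, given $Y\in E(y)$,
\[
Y-y=\big(w_1/\lambda,\ w_2\pm[u(y_1+w_1/\lambda)-u(y_1)],\ w_3,\dots,w_d\big)
\]
with $w$ uniform in $\BB_\epsilon$. The Jacobian is $1/\lambda$ for both signs, so the masses agree. By the symmetries $w_i\mapsto-w_i$, $i\ge2$, only the $(1,2)$ and $(2,1)$ entries of $\cov$ can depend on the sign. They are multiples of $\mathbb E[w_1\sin(lw_1/\lambda)]$, which is a multiple of $J_{d/2+1}(l\epsilon/\lambda)=J_{d/2+1}(z_1)=0$.
\end{proof}

The mean alone does not suffice either, since it vanishes for every constant metric. Finally, let $d=1$ and $\epsilon=2\pi/l$ with $l$ a large integer. For the metric $(1+a\cos ly)^2dy^2$, $|a|<1$, every interval of length $\epsilon$ has latent length $\epsilon$. So the neighborhoods themselves do not depend on $a$.

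\section{Conclusion}\label{sec:conclusion}

For slowly varying models in dimension at least two, the covariance used by EIG and the mean used by LLE together form a complete and stable description of the latent geometry at one small scale. Neither a common radius nor a vanishing radius is needed. Our thresholds $\eta$ and $\epsilon_0$ are not explicit. We do not know whether uniqueness persists when the true metric changes substantially within a neighborhood. Manifolds with boundary, and neighborhoods generated by a diffusion, are not treated here.

\appendix

\section{An Inequality for Bessel Functions}\label{app:bessel}

Let $d\ge2$. Write $\langle\cdot\rangle$ for the average over $\theta\in S^{d-1}$, and put $t=\theta_1$ and $\varphi=t^2-1/d$. The functions $f_m(s)=\Gamma(m/2)(2/s)^{m/2-1}J_{m/2-1}(s)$ satisfy $f_d(s)=\langle\cos st\rangle$ and
\begin{equation}\label{eq:rec}
f_m'=-\frac sm f_{m+2},\quad f_{m+2}-f_m=\frac{s^2f_{m+4}}{m(m+2)},\quad f_m''+\frac{m-1}s f_m'+f_m=0 .
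\end{equation}
With $\kappa=\frac{d-1}{d^2(d+2)}$, define
\begin{align*}
b(s)&=-\langle\varphi\cos st\rangle=\tfrac{d-1}d(f_{d+2}-f_d)=\kappa s^2f_{d+4}\\
&=\tfrac{d-1}d\,\Gamma(d/2)(2/s)^{d/2-1}J_{d/2+1}(s),
\end{align*}
and
\[
B(\rho)=-\Big\langle\varphi\,\frac{\sin\rho t}t\Big\rangle=\int_0^\rho b,\qquad
A(\rho)=\Big\langle\varphi^2\,\frac{\sin\rho t}t\Big\rangle=b'(\rho)+\frac{B(\rho)}d ,
\]
\[
U(\rho)=\kappa(d+1)\int_0^\rho f_{d+4},\qquad \Delta=(1-f_d)A+bB .
\]

\begin{lemma}\label{lem:bessel}
The functions $U$ and $\Delta$ are positive on $(0,\infty)$ and have positive limits at infinity.
\end{lemma}

\begin{proof}
Put $V(s)=1-2d/s^2$. From \eqref{eq:rec},
\begin{equation}\label{eq:ode}
b''+\frac{d-1}sb'+Vb=0,\qquad b'+\frac dsb=\frac{d-1}{d^2}\,s f_{d+2}.
\end{equation}
The first equation shows that $B+b'+(d-1)b/s$ has derivative $U'$. Hence
\begin{equation}\label{eq:BU}
B=U-b'-\frac{d-1}\rho\, b,\qquad d\cdot A=U+(d-1)\Big(b'-\frac b\rho\Big).
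\end{equation}
At infinity, $f_d$, $b$ and $b'$ tend to zero. By the Dirichlet integral, $B$ and $U$ tend to
\[
U_\infty=\frac{\sqrt\pi\,\Gamma(d/2)}{d\,\Gamma((d-1)/2)},
\]
and so $\Delta\to U_\infty/d$. The value $U_\infty$ is $1/2$ for $d=2$ and $\pi/6$ for $d=3$. Replacing $d$ by $d+2$ multiplies it by $d^2/((d-1)(d+2))\le1$. Thus $U_\infty\le\pi/6$.

\smallskip
\noindent\textbf{Preparation.}
Let $z_1<z_2<\dots$ be the positive zeros of $J_\nu$, where $\nu=d/2+1$. We use three facts.

(i) The areas of the successive arches of $J_\nu$ decrease \cite{Co}. This remains true after multiplication by a positive nonincreasing function. Therefore $B>0$, $U>0$, $U(z_1)\ge U_\infty$, and $U\ge U(z_2)$ on $[z_1,\infty)$.

(ii) We have $z_1\ge\nu+3=d/2+4$. For $\nu\ge9/2$ this follows from $z_1>\nu+1.855\,\nu^{1/3}$ \cite{QW}. For $d=2,\dots,6$, the tabulated zeros exceed $5.13$, $5.76$, $6.38$, $6.98$ and $7.58$ \cite{AS}. Consequently $V(z_1)\ge3/4$ and $2(d+1)/z_1^2\le2/7$.

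(iii) We have $z_iJ_\nu'(z_i)^2\le2/\pi$. Indeed, for $w=\sqrt sJ_\nu$ the quantity $w'^2+(1-(\nu^2-\frac14)s^{-2})w^2$ increases to $2/\pi$. Hence, for all $i$,
\[
|b'(z_i)|\le\beta:=\frac{d-1}{d\sqrt\pi}\,\Gamma(d/2)\,(2/z_1)^{(d-1)/2}.
\]

Integrating the equation of $f=f_{d+4}$ gives
\[
\int_{z_1}^{z_2}\Big(1+\frac{d+3}{s^2}\Big)|f|=|f'(z_1)|+|f'(z_2)|\le\frac{2\beta}{\kappa z_1^2}.
\]
Together with (i), this yields
\[
U\ge U_*:=U_\infty-2(d+1)\beta/z_1^2\quad\text{on }[z_1,\infty).
\]
Put $\beta_1=\beta/\sqrt{V(z_1)}\le2\beta/\sqrt3$. We claim that
\begin{equation}\label{eq:numbers}
0<\frac{d\beta}{U_*}\le0.772,\qquad 0<\frac{d\beta_1}{1-d\beta_1/(d-1)}\le0.624 .
\end{equation}
For $d=2$, the bound $z_1>5.13$ gives $\beta<0.177$, $\beta_1<0.192$ and $U_*>0.459$, which suffice. For $d\ge3$, (ii) gives
\[
\frac{d\beta}{U_\infty}\le\gamma_d:=\frac{2d}\pi\,\Gamma\Big(\frac{d+1}2\Big)\Big(\frac4{d+8}\Big)^{(d-1)/2}.
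\]
Here $\gamma_3,\gamma_4<0.7$, and by Bernoulli's inequality
\[
\frac{\gamma_{d+2}}{\gamma_d}=\frac{2(d+1)(d+2)}{d(d+10)}\Big(\frac{d+8}{d+10}\Big)^{\frac{d-1}2}
\le\frac{2(d+1)(d+2)(d+8)}{d(d+10)(2d+7)}\le1 .
\]
So $d\beta\le0.7\,U_\infty$, $U_*\ge\frac{14}{15}U_\infty$ and $d\beta_1\le0.43$. This proves \eqref{eq:numbers}.

We now show that $\Delta(\rho)>0$. When $b(\rho)\ge0$, it is enough to show that $A(\rho)>0$.

\smallskip
\noindent\textbf{Case 1: $b'(\rho)\ge0$.}
Since $(1-f_d)/d+b=\langle t^2(1-\cos\rho t)\rangle$, we have
\[
\Delta=(1-f_d)\,b'+B\,\langle t^2(1-\cos\rho t)\rangle>0 .
\]

\noindent\textbf{Case 2: $\rho\le z_1$.}
Put $m=d+4$. On $[0,z_1]$ we have $f_m\ge0$ and $f_{m+2},f_{m+4},f_{m+6}>0$. So $f_{m+4}$ is decreasing there, and $f_{m+4}\ge f_{m+2}$. Two integrations by parts give
\[
\int_0^\rho f_m\ge\rho f_m+\frac{\rho^3}{3m}f_{m+2}+\frac{\rho^5}{15m(m+2)}f_{m+4}.
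\]
Let $x=1-f_m(\rho)/f_{m+2}(\rho)$. By \eqref{eq:rec}, $x$ lies in $[x_0,1]$, where $x_0=\rho^2/(m(m+2))$. By \eqref{eq:BU},
\[
\frac{d\cdot A}{\kappa\rho f_{m+2}}\ge2d(1-x)-\frac{2(d-2)}{3m}\rho^2+\frac{d+1}{15}\rho^2x .
\]
The right side is affine in $x$, so we check the endpoints. At $x=1$ it equals $\rho^2(d^2-5d+24)/(15m)>0$. At $x=x_0$ it equals
\[
2d-\tfrac23(d^2+7d-12)\,x_0+\tfrac1{15}(d+1)(d+4)(d+6)\,x_0^2 .
\]
This quadratic has discriminant $-\frac4{45}(d^4-4d^3+79d^2+984d-720)<0$, so it is positive. Hence $A>0$.

\smallskip
\noindent\textbf{Case 3: $\rho>z_1$ and $b(\rho)\ge0$.}
By \eqref{eq:ode}, $b^2+b'^2/V$ is nonincreasing on $[z_1,\infty)$. So $b^2+b'^2\le\beta_1^2$ there. Since $\rho>5$, \eqref{eq:BU} and \eqref{eq:numbers} give
\[
d\cdot A\ge U_*-1.02\,(d-1)\beta_1\ge U_*\Big(1-1.02\cdot\frac2{\sqrt3}\cdot0.772\Big)>0 .
\]

\noindent\textbf{Case 4: $b(\rho)<0$ and $b'(\rho)<0$.}
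Let $z_i$ be the last zero before $\rho$, and put $u=-b$. On $[z_i,\rho]$ the function $s^{d-1}u'$ decreases, so $u'>0$ there. Then $u''\le-V(z_1)u$, and $u'^2+V(z_1)u^2$ is nonincreasing. At $\rho$ we obtain
\[
(u'/\beta)^2+(u/\beta_1)^2\le1 .
\]
By \eqref{eq:BU}, $B\ge U_*$. By \eqref{eq:ode}, $f_{d+2}<0$, and so $f_d=f_{d+2}+\frac d{d-1}u\le\frac d{d-1}\beta_1$. The Cauchy--Schwarz inequality and \eqref{eq:numbers} now give
\[
\frac{d\cdot\Delta}{(1-f_d)B}=1-d\,\frac{u'}B-d\,\frac{u}{1-f_d}\ge1-\sqrt{0.772^2+0.624^2}>0 .
\]
The four cases cover all $\rho>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We compute the derivative of $\D$, invert it in flat space, and show that it depends continuously on the geometry in operator norm. Unless indicated otherwise, constants depend only on $d,q,\Lambda$. The proof uses \eqref{eq:slow} only for $j\le d+7$.

\subsection{Charts and linearization}\label{app:charts}

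Given a model $\m$ and $y_0\in N$, choose a linear isometry $T:\R^d\to(T_{y_0}N,G_{y_0})\subset\R^q$. Its singular values lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$. The \emph{chart of $\m$ at $y_0$} is
\[
\psi(x)=\exp^{g_N}_{y_0}(\epsilon Tx).
\]
In this chart let $\iota(x)=(\psi(x)-y_0)/\epsilon$, and let $p$ be the density of $\mu$, rescaled so that $p(0)=1$. For any model we again write $G$ and $\sigma$ for $\epsilon^{-2}\psi^*G$ and $\sigma\circ\psi-\sigma(y_0)$. The neighborhood of $x$ is then the ball of radius $e^{\sigma(x)}$ for $g=e^{2\sigma}G$.

Fix $R\ge4$. Call a model of the class \emph{$\delta$-near} if its apparent metric at $y_0$ is within $\delta$ of that of $\m$. For such a model, \eqref{eq:slow} gives
\begin{equation}\label{eq:chart}
\|(\iota,p,G,\sigma)-(Tx,1,I,0)\|_{C^{d+7}(\BB_{4R})}\le C\delta+C_R\,\eta+C_{R,N,\mu}\,\epsilon .
\end{equation}
Below, \emph{close} means at a distance that tends to zero with the right side of \eqref{eq:chart}, uniformly for $x\in\BB_{2R}$.

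Put $\X(x,w)=\exp^g_x(G(x)^{-1/2}w)$ for $|w|\le3$. By the dependence of ordinary differential equations on their coefficients, $\X$ is $C^{d+6}$-close to $x+w$. In particular $\X(x,\cdot)$ is an embedding. By the Gauss lemma, $d_g(x,\X(x,w))=e^{\sigma(x)}|w|$ and $E(x)=\X(x,\BB_1)$. With $P(u)=(u,uu^\top)$ and $\mathcal J=p(\X)\,|\det D_w\X|$,
\begin{equation}\label{eq:data}
\D(x)=\frac{\int_{\BB_1}P\big(\iota(\X(x,w))-\iota(x)\big)\mathcal J(x,w)\,dw}{\int_{\BB_1}\mathcal J(x,w)\,dw}.
\end{equation}
In the flat case this equals $(0,TT^\top/(d+2))$. The deviation from this value is at most a constant times the left side of \eqref{eq:chart}. Taking $x=0$, $\delta=0$ and $R=4$ proves Lemma \ref{lem:leading}.

Now vary the model in the direction $(h,\varsigma)$. In the chart, put $\omega=d\varsigma$ and $v=(h,\omega)$. For $\theta\in S^{d-1}$ let $\gamma(s)=\X(x,s\theta)$. By the first variation of length, the derivative of $\log(d_g(x,z)/r(x))$ at $z=\gamma(1)$ is
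\begin{align}
F(x,\theta)&=\int_0^1\Big[\frac{h(\dot\gamma,\dot\gamma)}{2G(\dot\gamma,\dot\gamma)}+\varsigma(\gamma(s))-\varsigma(x)\Big]ds\nonumber\\
&=\int_0^1\Big[\frac{h(\dot\gamma,\dot\gamma)}{2G(\dot\gamma,\dot\gamma)}+(1-s)\,\omega(\dot\gamma)\Big]ds .\label{eq:F}
\end{align}
In the coordinate $w$, the boundary of $E(x)$ thus moves radially with velocity $-F$. So $\D(x)$ is continuously differentiable along segments in the class, with derivative
\begin{equation}\label{eq:L}
Lv(x)=-\frac{\int_{S^{d-1}}\big[P\big(\iota(\X(x,\theta))-\iota(x)\big)-\D(x)\big]\mathcal J(x,\theta)F(x,\theta)\,d\theta}{\int_{\BB_1}\mathcal J(x,w)\,dw}.
\end{equation}
We use \eqref{eq:F} and \eqref{eq:L} to define $Lv$ also when $\omega$ is not closed.

Let $L_0$ be this operator in the flat case. It has the form
\[
L_0v(x)=\int_{S^{d-1}}\int_0^1K_0(\theta,s)\,v(x+s\theta)\,ds\,d\theta
\]
with a polynomial matrix $K_0$. In general, write $\X(x,s\theta)-x=sW(x,\theta,s)$. The map $(\theta,s)\mapsto(W/|W|,s|W|)$ preserves $\{s=0\}$ and is $C^{d+5}$-close to the identity. Changing variables by this map gives
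\begin{equation}\label{eq:polar}
Lv(x)=\int_{S^{d-1}}\int_0^{\Rad(x,\theta)}K(x,\theta,s)\,v(x+s\theta)\,ds\,d\theta .
\end{equation}
Here $\Rad$ is $C^{d+4}$-close to $1$, and $K$ is defined for $0\le s\le2$ and is $C^{d+4}$-close to $K_0$.

\subsection{The flat operator}

We need the bound
\begin{equation}\label{eq:decay}
\Big|\int_{S^{d-1}}\int_0^1a(\theta,s)e^{is\xi\cdot\theta}\,ds\,d\theta\Big|\le\frac{C\|a\|_{C^2}}{1+|\xi|}.
\end{equation}
To prove it, split the sphere by a smooth partition of unity. Where $|\xi\cdot\theta|\ge|\xi|/4$, integrate by parts once in $s$. Where $|\xi\cdot\theta|\le|\xi|/2$, integrate by parts twice in $\theta$. This gives a factor $(1+s|\xi|)^{-2}$, which we integrate in $s$.

\begin{lemma}\label{lem:flat}
For $v=(h,\omega)\in L^2(\R^d)$,
\[
\|L_0v\|_{H^1}\le C\|v\|_{L^2},\qquad \|v\|_{L^2}\le C\big(\|L_0v\|_{H^1}+\|d\omega\|_{L^2}\big).
\]
\end{lemma}

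\begin{proof}
The first bound follows from \eqref{eq:decay} and Plancherel's theorem. For the second, fix a frequency $\xi$ and complex amplitudes $h,\omega$, and put
\[
F(\theta)=\int_0^1e^{is\xi\cdot\theta}\big[\tfrac12h(\theta,\theta)+(1-s)\,\omega\cdot\theta\big]ds .
\]
Up to the factors $T$ and a constant, the symbol of $L_0$ integrates $F$ against the entries of $\theta$ and of $\theta\theta^\top-I/(d+2)$. The last matrix has trace $2/(d+2)$, so these entries span the polynomials of degree at most two on the sphere. Let $\Pi$ be the orthogonal projection onto these polynomials. It suffices to prove
\begin{equation}\label{eq:symbol}
|h|+|\omega|\le C\big((1+|\xi|)\|\Pi F\|+|\xi\wedge\omega|\big).
\end{equation}

At $\xi=0$ we have $\Pi F=F=\frac12h(\theta,\theta)+\frac12\omega\cdot\theta$. By continuity, \eqref{eq:symbol} holds for $|\xi|\le\rho_0$, with some $\rho_0>0$.

Let $\rho=|\xi|\ge\rho_0$. The part of $\omega$ orthogonal to $\xi$ is at most $|\xi\wedge\omega|/\rho_0$, and by \eqref{eq:decay} it can be discarded. So we may assume $\omega=i\varsigma\xi$ with $\varsigma\in\mathbb C$. Rotate so that $\xi=\rho e_1$, and write $\theta=(t,\theta')$. An integration by parts gives
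\[
\rho F=H(\theta)\Big(\frac{\sin\rho t}t+i\,\frac{1-\cos\rho t}t\Big)-\rho\varsigma,\qquad H=\tfrac12h(\theta,\theta)+\varsigma .
\]
On the sphere, decompose
\[
H=a+c\,\varphi+t\,(e\cdot\theta')+Q(\theta'),
\]
where $a,c\in\mathbb C$, $e\in\mathbb C^{d-1}$, and $Q$ is a trace-free quadratic form (zero if $d=2$). Harmonics of different degrees in $\theta'$ are orthogonal. Using this and parity in $t$, we find, in the notation of Appendix \ref{app:bessel},
\begin{align*}
\langle\rho F\,\overline Q\rangle&=\langle|Q|^2\rangle\int_0^\rho f_{d+4},&
\langle\rho F\;\overline e\cdot\theta'\rangle&=\frac id\,|e|^2(1-f_{d+2}(\rho)),\\
\langle\rho F\,t\rangle&=i\big((1-f_d)\,a+b\,c\big),&
\langle\rho F\,\varphi\rangle&=-B\,a+A\,c .
\end{align*}
The last two equations have bounded coefficients and determinant $i\Delta(\rho)$. By Lemma \ref{lem:bessel}, $\int_0^\rho f_{d+4}$ and $\Delta$ are bounded below on $[\rho_0,\infty)$ by a positive constant. So is $1-f_{d+2}$. Hence $\sup|H|\le C\rho\|\Pi F\|$. Averaging $\rho F$ and using \eqref{eq:decay} then gives $\rho|\varsigma|\le C\rho\|\Pi F\|$. Since $|\omega|=\rho|\varsigma|$ and $h(\theta,\theta)=2(H-\varsigma)$, \eqref{eq:symbol} follows.
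\end{proof}

\subsection{Continuity in operator norm}

The kernel in \eqref{eq:polar} jumps across a sphere that moves with the model. The next lemma shows that for $d\ge2$ this costs no derivative.

\begin{lemma}\label{lem:pert}
Fix $R\ge4$. As $\lambda:=\|K-K_0\|_{C^{d+4}}+\|\Rad-1\|_{C^{d+4}}\to0$,
\[
\|(L-L_0)v\|_{H^1(\BB_R)}\le o(1)\,\|v\|_{L^2(\BB_{2R})},
\]
uniformly in $K$, $\Rad$ and $v$.
\end{lemma}

\begin{proof}
We may take $v$ smooth and supported in $\BB_{2R}$, and treat the matrix entries one at a time. After multiplying $K-K_0$ and $\Rad-1$ by a cutoff in $x$ that equals one on $\BB_R$, we may assume that they are compactly supported in $\BB_{2R}$. Write $L-L_0=L_1+L_2$, where $L_1$ integrates $K-K_0$ over $0\le s\le1$, and $L_2$ integrates $K$ from $1$ to $\Rad$.

Expand $K-K_0$ in a Fourier series in $x$ on a cube containing $\BB_{2R}$. The coefficient of index $n\in\mathbb Z^d$ has $C^2$ norm at most $C_R\lambda(1+|n|)^{-d-2}$ in $(\theta,s)$. By \eqref{eq:decay}, its contribution to $L_1$ has norm at most $C_R\lambda(1+|n|)^{-d-1}$ from $L^2$ to $H^1(\BB_R)$. Summing over $n$ gives $\|L_1\|\le C_R\lambda$.

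Next, put $\Psi(x,z)=\Rad\big(x,\frac{z-x}{|z-x|}\big)-|z-x|$. Then
\[
L_2v(x)=\int\big(\mathbf 1_{\Psi(x,z)>0}-\mathbf 1_{|z-x|<1}\big)\,\mathsf k(x,z)\,v(z)\,dz,
\]
where $\mathsf k$ is bounded in $C^1$ near $|z-x|=1$. The integrand is supported in a shell of width $O(\lambda)$. By Schur's test, $L_2$ has norm $O(\lambda)$ on $L^2$. The same holds for the part of $\partial_{x_j}L_2$ in which the derivative falls on $\mathsf k$.

Differentiating the first indicator produces
\[
\int_{S^{d-1}}K(x,\theta,\Rad(x,\theta))\,(\partial_{x_j}\Psi)(x,\phi_\theta x)\,v(\phi_\theta x)\,d\theta,
\qquad \phi_\theta x=x+\Rad(x,\theta)\theta .
\]
The second indicator produces the same expression with $\Rad=1$. Both weights are within $O(\lambda)$ of $c(\theta)=K_0(\theta,1)\theta_j$. Each $\phi_\theta$ is a diffeomorphism of $\R^d$ with Jacobian $1+O(\lambda)$. By Minkowski's inequality, it therefore remains to show that the operators
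\[
S_\Rad v=\int_{S^{d-1}}c(\theta)\,v\circ\phi_\theta\,d\theta
\]
satisfy $\|S_\Rad-S_1\|_{L^2\to L^2}\to0$.

Expand $(S_\Rad-S_1)(S_\Rad-S_1)^*$. Up to its sign, each of the four terms has the form
\[
u\mapsto\iint c(\theta)c(\tilde\theta)\,j(x,\theta,\tilde\theta)\,u\big(x+\Xi(x,\theta,\tilde\theta)\big)\,d\theta\,d\tilde\theta .
\]
For fixed angles, $x\mapsto x+\Xi$ is a diffeomorphism with Jacobian near one. As $\lambda\to0$, we have $j\to1$ uniformly, and $\Xi(x,\cdot,\cdot)\to\theta-\tilde\theta$ in $C^1$, uniformly in $x$. The limit map is a submersion outside the set $\{\tilde\theta=\pm\theta\}$, which is null because $d\ge2$.

Given $\tau>0$, insert a smooth cutoff in $(\theta,\tilde\theta)$ that vanishes near this set and equals one outside a set of measure $\tau$. This changes each term by $O(\tau)$ in norm. On the support of the cutoff, complete $\Xi$ locally to a coordinate system and integrate out the other coordinates. Each term becomes an integral operator whose kernel is supported in $|z-x|\le3$. As $\lambda\to0$, the four kernels converge uniformly to the same convolution kernel. Their signed sum therefore tends to zero in norm, by Schur's test. Hence $\limsup\|S_\Rad-S_1\|^2\le C\tau$, and $\tau$ is arbitrary.
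\end{proof}

\subsection{End of the proof}

Let $\m'-\m=(h,\varsigma)$ and $D=\D(\m')-\D(\m)$. We choose $R$, $\delta$, $\eta$ and $\epsilon_0$, in this order. We claim that in every chart of $\m$,
\begin{equation}\label{eq:local}
\|v\|_{L^2(\BB_{R/2})}\le C\|D\|_{H^1(\BB_R)}+\frac CR\|v\|_{L^2(\BB_{2R})},
\end{equation}
with $C$ independent of $R$.

\smallskip
\noindent\textbf{Case 1: $|h(y_0)|\le\delta$.}
Let $\chi$ be a cutoff supported in $\BB_R$, equal to one on $\BB_{R/2}$, with $|\nabla\chi|\le C/R$. Since $\omega$ is closed, $|d(\chi\omega)|\le C|\omega|/R$. For $|z-x|<1$, the kernel of the commutator $[L_0,\chi]$ and its $x$-gradient are bounded by $CR^{-1}|z-x|^{1-d}$. The jump of this kernel at $|z-x|=1$ is at most $C/R$. So the commutator has norm at most $C/R$ from $L^2$ to $H^1$. Lemma \ref{lem:flat}, applied to $\chi v$, gives
\begin{equation}\label{eq:local0}
\|v\|_{L^2(\BB_{R/2})}\le C\|L_0v\|_{H^1(\BB_R)}+\frac CR\|v\|_{L^2(\BB_{2R})}.
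\end{equation}
The models $\m_\tau=\m+\tau(\m'-\m)$, $0\le\tau\le1$, are in the class and are $\delta$-near. Moreover $D=\int_0^1L_{\m_\tau}v\,d\tau$. If $\delta,\eta,\epsilon_0$ are small, Lemma \ref{lem:pert} gives
\[
\|D-L_0v\|_{H^1(\BB_R)}\le R^{-1}\|v\|_{L^2(\BB_{2R})}.
\]
This proves \eqref{eq:local}.

\smallskip
\noindent\textbf{Case 2: $|h(y_0)|>\delta$.}
If $\eta$ and $\epsilon_0$ are small in terms of $\delta$ and $R$, then $|h|\ge\delta/2$ and $\epsilon|d\varsigma|\le|h|$ on $\psi(\BB_R)$. Lemma \ref{lem:leading}, applied to both models, gives $|D|\ge|h|/C$ there. So \eqref{eq:local} holds without its last term.

\smallskip
The set $\psi(\BB_\rho)$ lies between the $g_N$-balls about $y_0$ of radii $\epsilon\rho\Lambda^{\mp1/2}$. Thus, for $\rho\le2R$ and small $\epsilon$, Fubini's theorem shows that $\int_N\|u\circ\psi\|_{L^2(\BB_\rho)}^2\,dV(y_0)$ is comparable to $\rho^d\int_N|u|^2dV$, with constants depending only on $d$ and $\Lambda$. Squaring \eqref{eq:local} and integrating over $y_0$ gives
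\[
\|\m'-\m\|_0\le C\|D\|_1+\frac CR\|\m'-\m\|_0 .
\]
For large $R$ this is the lower bound in \eqref{eq:main}.

The same integration, applied to \eqref{eq:local0} and Lemmas \ref{lem:flat} and \ref{lem:pert}, shows that for every $\m$ in the class and all $(h,\varsigma)\in L^2\times H^1$,
\begin{equation}\label{eq:linear}
C^{-1}\|(h,\varsigma)\|_0\le\|L_\m(h,\varsigma)\|_1\le C\|(h,\varsigma)\|_0 .
\end{equation}
Integrating the second inequality along $\m_\tau$ gives the upper bound in \eqref{eq:main}. \qed

\smallskip
We record a uniform version. Each set $\psi(\BB_{2R})$ is covered by a bounded number of images of $\BB_{R/2}$ under other charts of $\m$. Take the supremum over $y_0$ in \eqref{eq:local}. If $R$ was chosen large enough, the last term is absorbed, and
\begin{equation}\label{eq:uniform}
\sup_{y_0}\|v\|_{L^2(\BB_1)}\le C\sup_N\big(|D|+\epsilon|\nabla D|\big).
\end{equation}

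\section{Proof of Theorem \ref{thm:rough}}\label{app:rough}

Suppose that the theorem fails. Then there are $\eta_n,\epsilon_n\to0$ and distinct models $\m_n\in\M_{\epsilon_n}(\Lambda,\eta_n)$ and $\m_n'\in\M_{\epsilon_n}(\Lambda,\Lambda)$ with the same moments. By the proof of Theorem \ref{thm:main}, for large $n$ the model $\m_n'$ violates \eqref{eq:slow}, with the $\eta$ of that theorem, at some point $y_n$ and for some $j\le d+7$.

Work in the chart $\psi_n$ of $\m_n$ at $y_n$. There $\m_n$ converges to $(I,0)$. Along a subsequence, $\m_n'$ converges in $C^{d+7}_{\rm loc}(\R^d)$ to some $(G',\sigma')$, with $\Lambda^{-2}I\le G'\le\Lambda^2I$ and $\sigma'(0)=0$. We show that $(G',\sigma')=(I,0)$, which contradicts the choice of $y_n$. Let $d'$ be the distance of $e^{2\sigma'}G'$, and let $r'=e^{\sigma'}$.

\smallskip
\noindent\textbf{Step 1: the limiting neighborhoods are round.}
Fix $x\in\R^d$ and put $y=\psi_n(x)$. Extend the apparent metric of $\m_n$ at $y_n$ to an inner product on $\R^q$, keeping the normal space orthogonal with its usual inner product. Denote its norm by $|\cdot|_*$. Put
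\[
u(z)=1-\epsilon_n^{-2}|z-y|_*^2,\qquad O=\{z\in N:u(z)>0\}.
\]
Since the moments agree, $u$ has the same $\mu$-integral over the two neighborhoods $E_n$ and $E_n'$ of $y$. As in the bathtub principle, subtracting this from $\int_Ou\,d\mu$ gives
\[
\int_{O\triangle E_n'}|u|\,d\mu=\int_{O\triangle E_n}|u|\,d\mu .
\]
In the chart, both $O$ and $E_n$ converge to $x+\BB_1$, so the right side is $o(\epsilon_n^d)$. Hence the indicator of $E_n'$ converges to that of $x+\BB_1$ in $L^1_{\rm loc}$.

For large $n$, no path from $x$ of $g_n'$-length less than $r_n'(x)$ reaches $|z-x|=2$. Otherwise $E_n'$ would contain a ball of fixed radius about the point where the path first crosses $|z-x|=3/2$. Membership in $E_n'$ is thus decided by paths in a compact set, on which the metrics converge uniformly. Therefore
\[
\{d'(x,\cdot)<r'(x)\}\subset\liminf E_n',\qquad \limsup E_n'\subset\{d'(x,\cdot)\le r'(x)\}.
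\]
By continuity of $d'$, it follows that
\begin{equation}\label{eq:round}
d'(x,z)\le r'(x)\ \text{ if }|z-x|\le1,\qquad d'(x,z)\ge r'(x)\ \text{ if }|z-x|\ge1 .
\end{equation}

\noindent\textbf{Step 2: round neighborhoods force the flat model.}
If $|z-x|=1$, then $r'(x)=d'(x,z)=r'(z)$. Since $d\ge2$, any two points are joined by a chain of unit steps. So $r'$ is constant and $\sigma'=0$. In particular, the limiting metric is $G'$, and it is complete.

Let $\theta\in S^{d-1}$. Take a minimizing geodesic from $x$ to $x+\theta$, with unit covectors $\xi_0$ and $\xi_1$ at its ends. By \eqref{eq:round} and the first variation of length, $\xi_1(w_1)-\xi_0(w_0)\ge0$ whenever $\theta\cdot(w_1-w_0)>0$. Hence $\xi_0=\xi_1=c\,\theta$ for some $c>0$. Both covectors have unit length, so the bounded matrix field $H=(G')^{-1}$ satisfies
\[
\theta^\top H(x+\theta)\,\theta=\theta^\top H(x)\,\theta\qquad(x\in\R^d,\ \theta\in S^{d-1}).
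\]
The distribution $\theta^\top\widehat H\theta$ is therefore supported in $\{\xi:\xi\cdot\theta\in2\pi\mathbb Z\}$.

For $\xi\ne0$, the directions with $\xi\cdot\theta\notin2\pi\mathbb Z$ form a nonempty open subset of the sphere. Finitely many of the corresponding matrices $\theta\theta^\top$ span the symmetric matrices, so $\widehat H$ vanishes near $\xi$. Thus $H$ is a bounded polynomial, and hence constant. By \eqref{eq:round}, $G'=I$. \qed

\section{Proofs of Theorems \ref{thm:alg} and \ref{thm:sample}}\label{app:recon}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Choose $C$ so that both \eqref{eq:main} and \eqref{eq:linear} hold. They remain valid when $\eta$ and $\epsilon_0$ decrease. In a chart of one member of $\mathcal K$, every other member is $2\delta$-near. Apply Lemma \ref{lem:pert} to both and integrate over the charts. For small $\delta,\eta,\epsilon_0$ we get
\[
\|L_{\m'}-L_{\m''}\|\le\tfrac12C^{-3}\qquad(\m',\m''\in\mathcal K).
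\]
Put $e_l=\m_l-\m$ and $L=L_{\m_l}$. Integrating along the segment from $\m$ to $\m_l$ gives
\[
\|\D(\m_l)-\D(\m)-Le_l\|_1\le\tfrac12C^{-3}\|e_l\|_0 .
\]
By \eqref{eq:linear}, $\|I-C^{-2}L^*L\|\le1-C^{-4}$. The set $\mathcal K$ is closed and convex and contains $\m$, so the projection does not increase the distance to $\m$. Hence
\[
\|e_{l+1}\|_0\le\big(1-\tfrac12C^{-4}\big)\|e_l\|_0+C^{-1}\|\widehat\D-\D(\m)\|_1 ,
\]
and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Constants may now depend on $N,\mu,\Lambda,k$. Fix $i$ and condition on $y_i$. For all models in the class, the neighborhoods of $y_i$ lie in one $g_N$-ball of radius $C\epsilon$, and each carries at least a fixed fraction of its mass. If $c_1$ is small, this ball contains $n_i\ge n\epsilon^d/C$ other samples with probability at least $1-n^{-5}$. Given their indices, these samples are independent, with the normalized law of $\mu$ on the ball.

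By Appendix \ref{app:charts}, in rescaled normal coordinates the neighborhoods are star-shaped, with radial functions in a bounded subset of $C^d(S^{d-1})$. Their indicators, multiplied by any monomial of degree at most two, thus have $L^2$ bracketing entropy $O(s^{-2(d-1)/d})$ at radius $s$ \cite[Theorem 2.7.1]{VW}. The entropy integral is finite. So the largest deviation of their empirical means has expectation $O(n_i^{-1/2})$ \cite[Theorem 2.14.2]{VW}. McDiarmid's inequality and a union bound over $i$ give
\[
|\widehat\D_i(\m')-\D(\m')(y_i)|\le C\zeta\quad\text{for all $i$ and all }\m'\in\M_\epsilon(\Lambda,\eta).
\]
A covering argument shows that the sample is $C\epsilon\zeta^{2/d}$-dense in $N$. For suitable constants, both events hold with probability at least $1-n^{-2}$.

Let $\m'$ be consistent and put $D=\D(\m')-\D(\m)$. Then $|D(y_i)|\le C\zeta$ for all $i$. By \eqref{eq:data}, $D$ is bounded in $C^l$ in the charts, where $l=k-3$. Interpolation and the density of the sample give
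\[
\epsilon\|\nabla D\|_\infty\le C\|D\|_\infty^{1-1/l},\qquad
\|D\|_\infty\le C\zeta+C\zeta^{2/d}\|D\|_\infty^{1-1/l}.
\]
Since $2l\ge d$, it follows that $\|D\|_\infty\le C\zeta$. By \eqref{eq:uniform}, $\|v\|_{L^2(\BB_1)}\le C\zeta^{1-1/l}$ in every chart. As $v$ is bounded in $C^l$, the Gagliardo--Nirenberg inequality yields
\[
\sup|v|\le C\zeta^{(1-\frac1l)\frac{2l}{2l+d}}=C\zeta^\alpha .
\]
This is the first claim. The function $\sigma'-\sigma$ has mean zero, so $\sup|\sigma'-\s
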